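# Competitive Influence Maximization with Unequal Products: Second-Order Dominance Decides Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for competitive influence maximization, including that of Lin and Lui's TCIM framework, assume that both products cross an edge with the same probability and speed. We remove this assumption. Edges have probabilities and lengths, and any edge may be marked to add a random delay: $\tau_A$ for the incumbent, $\tau_B$ for the follower. An infinite delay is a failed transmission, and the follower wins ties. We classify the follower's problem for every fixed pair of finitely supported rational delay laws.

Influence is submodular on all networks exactly when $\tau_B$ is smaller than $\tau_A$ in first-order stochastic dominance. Approximability, however, is decided by *second-order* dominance. Let $\Delta(t)=\mathbb E\min(\tau_A,t)-\mathbb E\min(\tau_B,t)$.

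- If the laws coincide, or $\Delta$ is positive beyond the first point where they differ, a randomized $\tilde O(mn)$-time algorithm achieves a constant ratio depending only on the laws.
- If $\Delta\ge0$ but $\Delta$ returns to zero, every constant ratio is NP-hard, while $\Omega(n^{-1/2})$ is attainable.
- If $\Delta$ is negative somewhere, the ratio $n^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$.

The hard instances mix marked edges with unmarked edges of nonuniform lengths. The same three regimes hold, with polynomial-time algorithms, for containing the incumbent's spread.

## I. Introduction

Viral marketing asks for $k$ seed users who start a large cascade in a network with $n$ nodes and $m$ edges. Kempe et al. [1] showed that the spread in the Independent Cascade (IC) model is submodular, so that greedy selection achieves the ratio $1-1/e-\epsilon$. Reverse sampling [2], [3] later made this guarantee fast.

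In the competitive version, an incumbent $A$ has chosen its seeds and a follower $B$ responds. Lin and Lui [4] gave a general framework for this problem. In their General Competitive Independent Cascade (GCIC) model, a node copies one of its nearest seeds in a random subgraph. They asked for an algorithm that would also serve future propagation models. The nearest-seed rule, however, relies on the two products traveling in the same way. Real products differ in both appeal and speed.

Once the products differ, seeds can be complementary. One seed stops the incumbent at a junction but is too slow to exploit the opening. A second seed, useless alone, then takes the market behind the junction. This destroys submodularity. We determine when it also destroys approximability.

For example, let the incumbent's delay on a marked edge be exactly $1$. Let the follower's delay be $0$ with probability $\frac12+\delta$ and $2$ otherwise. The spread is non-submodular for every $\delta<\frac12$. Nevertheless, the best achievable ratio is $\Theta(\delta)$ for $\delta>0$, whatever the size of the network. At $\delta=0$ no constant ratio is possible, and for $\delta<0$ almost no approximation is possible, unless NP $\subseteq$ BPP.

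**Contributions.** Throughout, the follower wins ties.

- We define a coverage function $\rho$ that counts the nodes the follower wins without blocking the incumbent. For arbitrary edge-dependent passage times, the true spread $\sigma$ satisfies $\rho\le\sigma\le\rho/\alpha$. Here $\alpha$ is the probability that a certain random walk stays nonnegative (Theorem 1).
- Given a sampler for the underlying coupling, we obtain the ratio $\alpha(1-1/e-\epsilon)$ in time $\tilde O(mn/\epsilon^2)$ (Theorem 2).
- For fixed finitely supported rational delay laws, we show that $\alpha$ is a positive constant under a strict form of second-order dominance (Theorem 4).
- For every other such pair of laws, we show that every constant ratio is NP-hard (Theorems 5 and 6). Theorem 8 states the full classification.

Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithm, and Section V analyzes it for several delay models. Section VI proves the lower bounds. Section VII concludes.

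## II. Background and Related Work

**Single Source Influence Maximization.** The ratio $1-1/e$ is optimal for the IC model [1], [5]. It can now be approached in nearly linear time for every budget [6], [7]. Without submodularity the known worst-case results are largely negative. Schoenebeck and Tao [8] prove polynomial inapproximability even for fixed activation functions close to submodular ones. Our reductions follow the pattern of [1], [8], which simulates a conjunction and attaches a large reward to it.

**Competitive Influence Maximization.** Bharathi et al. [9], Carnes et al. [10], and Lin and Lui [4] treat products that share their edge parameters. The closest earlier work is by Budak et al. [11]. They allow product-dependent edge probabilities and show that the containment objective is then not submodular. They recover submodularity when the probabilities are equal, and when the follower always transmits. Simpson et al. [12] give a reverse sampling algorithm for the latter case. Our clear paths are close to the unobstructed paths used in [11], [12].

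For non-submodular competition, the sandwich method of Lu et al. [13] gives data-dependent ratios. It has been applied to campaigns of different speeds [14]. We know of no earlier network-independent ratio for unequal products outside the submodular cases. The first-order case (Theorem 3) is a simple extension of [11]. The second-order results are the main contribution.

**First-Passage Percolation.** Competition between two growth processes of different speeds was studied on lattices by Häggström and Pemantle [15]. Van den Berg and Kesten [16] used second-order dominance, and the associated martingale coupling, to compare passage times of a single process. We use the same coupling.

## III. Competitive Influence Maximization Problem

### A. A Cascade Model with Unequal Products

Let $G=(V,E)$ be a directed graph. Each edge $e$ has random *passage times* $a_e,b_e\in(0,\infty]$, independent across edges. Disjoint seed sets $S_A$ and $S$ are captured by $A$ and $B$ at time $0$.

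If $A$ captures $u$ at time $t$, it arrives at each out-neighbor $v$ at time $t+a_{uv}$, or never if $a_{uv}=\infty$. Product $B$ does the same with $b_{uv}$. The first arrival captures a node permanently, and $B$ wins ties.

The owner of $u$ is decided before any edge out of $u$ is used. Each edge then uses only one of its two times. Hence *the law of the cascade depends only on the marginal laws of $a_e$ and $b_e$*. We may couple the two as we please.

Let $\mu_A,\mu_B$ be laws on $[0,\infty]$. The classification concerns two kinds of edges, each with a rational probability $p_e$ and a rational length $d_e>0$. Both kinds have infinite passage times with probability $1-p_e$. Otherwise:

- a *plain* edge has $a_e=b_e=d_e$;
- a *marked* edge has $a_e=d_e+\tau_A$ and $b_e=d_e+\tau_B$, where $\tau_A\sim\mu_A$ and $\tau_B\sim\mu_B$.

With plain edges only, this is the campaign-oblivious instance of the GCIC model [4], [11].

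### B. Problem Definition

Let $D(v)$ be the distance from $S_A$ to $v$ under the lengths $a$. This is the time at which an unopposed incumbent would reach $v$.

**Definition 1.** The *spread* $\sigma(S)$ is the expected number of nodes captured by $B$. The *containment* $\beta(S)$ is the expected number of nodes $v$ with $D(v)<\infty$ that $A$ does not capture. The problem $\mathrm{CIM}(\mu_A,\mu_B)$ takes a network of plain and marked edges, a set $S_A$ and a budget $k\le|V\setminus S_A|$. It asks for $k$ nodes outside $S_A$ that maximize $\sigma$.

In $\mathrm{CIM}(\mu_A,\mu_B)$ the two laws are fixed and finitely supported, with rational probabilities and rational finite atoms. Let $F_A,F_B$ be their distribution functions, and put

$$\Delta(t)=\mathbb E\min(\tau_A,t)-\mathbb E\min(\tau_B,t)=\int_0^t(F_B-F_A).$$

If $\mu_A\ne\mu_B$, let $t_0$ be the smallest point to which they give different mass. Then $\Delta=0$ on $[0,t_0]$.

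**Definition 2.** The follower *leads* if $\mu_A=\mu_B$, or if $\Delta(t)>0$ for every finite $t>t_0$.

First-order dominance, $F_B\ge F_A$, implies leading. Leading implies second-order dominance, $\Delta\ge0$.

## IV. Proposed Solution Framework

This section applies to arbitrary edge-dependent passage times.

### A. Basic definitions and high level idea

A *coupling* specifies, for each edge, the conditional law of $b_e$ given $a_e$, consistently with the marginals.

**Definition 3 (Safe coupling).** A coupling is *$\alpha$-safe* if the following holds for all distinct edges $e_1,\dots,e_j$ with $j\le n$, conditionally on any finite values of $a_{e_1},\dots,a_{e_j}$:

$$\Pr\Big[\sum_{i\le h}(a_{e_i}-b_{e_i})\ge0\ \text{ for all }h\le j\Big]\ge\alpha .$$

In words, a follower that starts level with the incumbent on a fixed route never falls behind, with probability at least $\alpha$.

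**Definition 4 (Clear path).** A path $v_0,\dots,v_j$ with $v_0\notin S_A$ is *clear* if its $b$-times are finite and

$$\sum_{i\le h}b_{v_{i-1}v_i}\le D(v_h)\quad\text{for all }h\le j.$$

Let $\rho(S)$ be the expected number of nodes reached from $S$ by clear paths. Let $\rho'(S)$ count only those with finite $D$.

Whether a path is clear does not depend on $S$. So $\rho$ and $\rho'$ are coverage functions.

**Lemma 1.** If a clear path leads from $S$ to $r$, then $B$ captures $r$.

*Proof.* Product $A$ cannot arrive at $v_h$ before time $D(v_h)$. By induction on $h$, product $B$ has reached $v_h$ by time $\sum_{i\le h}b_{v_{i-1}v_i}\le D(v_h)$, and it wins ties. ∎

The converse fails, because $B$ can arrive late at a node whose route from $S_A$ has been cut. Our plan is to credit the seed that cut the route, by letting it follow that route itself.

The difficulty is selection bias. The seed failed to get there first precisely because its passage times on the route were large. We therefore search backward from $r$ in a way that *never reads* the follower's times on the borrowed parts of the route.

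### B. Backward Search

Fix $a$. For each $v$ with $0<D(v)<\infty$, fix a *tree edge* $e=(u,v)$ with $D(u)+a_e=D(v)$. Algorithm 1 assigns deadlines $L(v)$. Its exact mode is used for sampling. Its hybrid mode is used only in the analysis.

> **Algorithm 1: BackwardSearch$(r,\text{mode})$**
>
> 1. Set $L(r)=D(r)$, and $L(v)=-\infty$ for $v\ne r$.
> 2. While some unsettled node has $L>-\infty$, settle the one, $v$, with the largest $L$, breaking ties in a fixed order. For each edge $e=(u,v)$:
>    - If the mode is hybrid, $e$ is the tree edge of $v$, and $L(v)=D(v)$, *borrow* $e$: set $c_e=a_e$ without reading $b_e$. Otherwise read $b_e$ and set $c_e=b_e$.
>    - If $u$ is unsettled, $c_e<\infty$, and $\min\{D(u),L(v)-c_e\}>L(u)$, raise $L(u)$ to this value and make $e$ the *pointer* of $u$.

**Lemma 2.** At termination $L\le D$, and the following hold.

1. If $e=(u,v)$, the node $v$ is settled and $c_e<\infty$, then $L(u)\ge\min\{D(u),L(v)-c_e\}$.
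2. If $L(s)\ge0$, the pointers form a simple path $s=v_0,\dots,v_j=r$ with $\sum_{i\le h}c_{v_{i-1}v_i}\le D(v_h)$ for all $h$.
3. In exact mode, a node $s\notin S_A$ has $L(s)\ge0$ if and only if a clear path leads from $s$ to $r$.

*Proof.* Nodes are settled in nonincreasing order of $L$. In (1), if $u$ was settled no later than $v$, then $L(u)\ge L(v)$. Otherwise the update enforces the inequality.

For (2), each pointer leads to a node settled earlier, and $L(v_{h-1})+c_{v_{h-1}v_h}\le L(v_h)$. By induction, the $h$-th partial sum is at most $L(v_h)\le D(v_h)$.

In (3), one direction follows from (2). For the other, apply (1) backward along the clear path. This shows that $L(v_h)$ is at least the $h$-th partial sum, for $h=j,\dots,0$. ∎

### C. The Approximation Guarantee of Clear Paths

Run the cascade and the hybrid search on the same times $(a,b)$. Call a node $v$ *disturbed* if $B$ captures it, or if $D(v)<\infty$ and $A$ does not capture it at time $D(v)$.

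**Lemma 3.** If $r$ is disturbed, the hybrid search gives $L(s)\ge0$ for some $s\in S$.

*Proof.* Let $t_B(v)$ be the time at which $B$ captures $v$, or $\infty$ if it never does. Put $t(v)=\min\{t_B(v),D(v)\}$. This is finite for disturbed nodes.

Call $v$ *good* if it is disturbed and $t(v)\le L(v)$. Good nodes are settled, and $r$ is good. Choose a good node $v$ with the smallest $t(v)$. It is not in $S_A$, whose nodes are never disturbed. If $v\in S$, then $L(v)\ge t(v)=0$ and we are done. Otherwise we find a good node $u$ with $t(u)<t(v)$, which is a contradiction.

*Case 1: $B$ captures $v$ at a time at most $D(v)$.* It does so through an edge $e=(u,v)$ with $t_B(u)+b_e=t_B(v)=t(v)$. Thus $u$ is disturbed and $t(u)<t(v)$.

If $e$ was read, Lemma 2(1) gives

$$L(u)\ge\min\{D(u),L(v)-b_e\}\ge\min\{D(u),t_B(u)\}=t(u).$$

If $e$ was borrowed, then $L(v)-c_e=D(v)-a_e=D(u)$, so $L(u)=D(u)\ge t(u)$. In both cases $u$ is good.

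*Case 2: otherwise.* Then $t(v)=D(v)<\infty$. Since $t(v)\le L(v)\le D(v)$, we have $L(v)=D(v)$. So the tree edge $(u,v)$ was borrowed, and $L(u)=D(u)$.

Suppose $A$ captured $u$ at time $D(u)$. It would then arrive at $v$ at time $D(v)$. Either $B$ would have captured $v$ by then, which is Case 1, or $A$ would capture $v$ at time $D(v)$, and $v$ would not be disturbed. Hence $u$ is disturbed. Finally, $t(u)\le D(u)=L(u)$ and $D(u)<D(v)=t(v)$. ∎

**Lemma 4.** Let the coupling be $\alpha$-safe. Condition on $a$ and on all values read by the hybrid search. If $L(s)\ge0$ for some $s\in S$, then a clear path leads from $S$ to $r$ with conditional probability at least $\alpha$.

*Proof.* The search examines each edge at most once. It decides whether to read $b_e$ from $a$ and the values read earlier. So, after conditioning, the unread values $b_e$ are still independent, each with its original law given $a_e$.

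The conditioning determines all deadlines and pointers. Choose the first $s\in S$ with $L(s)\ge0$ and take its pointer path. Apply Definition 3 to the borrowed edges of this path, in order from $s$. With probability at least $\alpha$, all partial sums of $a_e-b_e$ over these edges are nonnegative.

On the other edges of the path, $c_e=b_e$. So every partial sum of $b$ along the path is at most the corresponding partial sum of $c$. By Lemma 2(2), the path is clear. ∎

**Theorem 1.** If the coupling is $\alpha$-safe, then for every $S\subseteq V\setminus S_A$,

$$\alpha\,\sigma(S)\le\rho(S)\le\sigma(S)\qquad\text{and}\qquad\alpha\,\beta(S)\le\rho'(S)\le\beta(S).$$

*Proof.* Lemma 1 gives the upper bounds. Lemmas 3 and 4 give, for every $r$,

$$\Pr[\text{a clear path leads from $S$ to $r$}\mid a]\ \ge\ \alpha\,\Pr[r\text{ is disturbed}\mid a].$$

Every node counted by $\sigma$ or $\beta$ is disturbed, and the event $D(r)<\infty$ depends only on $a$. Take expectations and sum over $r$. ∎

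### D. The algorithm as a whole

We use the following sampling bound from [3]; see also [4, Theorem 1]. Its proof, by Chernoff and union bounds, applies to any random set.

> Let $R$ be a random set of nodes, let $f(S)=n\Pr[R\cap S\ne\emptyset]$, and let $f^*$ be the maximum of $f$ over sets of size $k$. Draw
> $$\theta\ge\frac{(8+2\epsilon)\,n\,\big(\ell\ln n+\ln\binom nk+\ln2\big)}{\epsilon^2f^*}$$
> independent copies of $R$. With probability at least $1-n^{-\ell}$, greedy maximum coverage on these copies returns $S$ with $f(S)\ge(1-1/e-\epsilon)f^*$.

> **Algorithm 2: ClearPathSelection$(G,S_A,k,\ell,\epsilon)$**
>
> 1. Compute $\theta$ from the bound above, with $k$ in place of $f^*$.
> 2. Repeat $\theta$ times: sample $(a,b)$ from the coupling and compute $D$. Choose $r\in V$ uniformly and run the exact search. Record $R=\{s\notin S_A:L(s)\ge0\}$.
> 3. Return the $k$ nodes outside $S_A$ chosen by greedy maximum coverage on the recorded sets.

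**Theorem 2.** Suppose an $\alpha$-safe coupling can be sampled in constant time per edge. Let $\ell\ge1$ and $0<\epsilon<1$. With probability at least $1-n^{-\ell}$, Algorithm 2 returns an $\alpha(1-1/e-\epsilon)$-approximation for $\sigma$. It takes $O(\ell n(m+n\log n)\log n/\epsilon^2)$ arithmetic operations.

On networks of plain and marked edges, the same ratio is achievable for $\beta$ in polynomial time.

*Proof.* By Lemma 2(3), $f=\rho$. Every seed reaches itself, so $f^*\ge k$, and $\theta=O(\ell n\log n/\epsilon^2)$. Each sample needs two Dijkstra-type searches. Greedy coverage takes time linear in the total size of the sets. If $S^*$ maximizes $\sigma$, Theorem 1 gives

$$\sigma(S)\ge\rho(S)\ge(1-1/e-\epsilon)\,\rho(S^*)\ge\alpha(1-1/e-\epsilon)\,\sigma(S^*).$$

For $\beta$, record $R=\emptyset$ whenever $D(r)=\infty$. Also condition on the event that some edge leaving $S_A$ has finite $a$-time. Outside this event nothing is counted, so conditioning only rescales $\rho'$. To sample conditionally, first draw the index of the first such edge.

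After conditioning, some edge leaving $S_A$ is finite with probability at least $1/m$. Seeding its head shows $f^*\ge1/m$, so polynomially many samples suffice. ∎

## V. Analyzing Various Delay Models

### A. First-Order Dominance

**Theorem 3.** If $b_e$ is stochastically at most $a_e$ on every edge, then $\sigma$ is a coverage function, and Theorem 2 applies with $\alpha=1$. In $\mathrm{CIM}(\mu_A,\mu_B)$, the spread is submodular on all networks if and only if $F_B\ge F_A$.

*Proof.* The quantile coupling has $b_e\le a_e$, so it is $1$-safe and $\sigma=\rho$.

Conversely, suppose $F_A(t)>F_B(t)$. Choose rationals $t'>t$ and $\eta>0$ such that neither law has an atom in $(t,t'+\eta]$. Let $S_A=\{z\}$, and use the following edges, all of probability one:

- plain edges $z\to w$ and $x\to w$ of length $1$;
- a marked edge $w\to v$ of length $1$;
- plain edges $y\to v$ and $z\to v$ of lengths $2+t'$ and $2+t'+\eta$.

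For $S=\{x\}$, $\{y\}$ and $\{x,y\}$, product $B$ captures $v$ with probability $F_B(t)$, $1-F_A(t)$ and $1$, respectively. The other nodes contribute additively. Hence $\sigma(\{x,y\})>\sigma(\{x\})+\sigma(\{y\})$, while $\sigma(\emptyset)=0$. ∎

### B. Integer Delays with an Exponential Margin

The next condition allows unbounded delays and different laws on all edges. Its proof is the classical ruin estimate.

**Lemma 5.** Suppose all finite passage times are integers. Suppose also that, for some $\kappa>0$, the coupling satisfies $\mathbb E[e^{\kappa(b_e-a_e)}\mid a_e]\le1$ whenever $a_e<\infty$. Then it is $(1-e^{-\kappa})$-safe.

*Proof.* The process $\exp\big(\kappa\sum_{i\le h}(b_{e_i}-a_{e_i})\big)$ is a nonnegative supermartingale started at $1$. If the follower falls behind, it reaches at least $e^\kappa$. By the maximal inequality this has probability at most $e^{-\kappa}$. ∎

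### C. Second-Order Dominance

We use Strassen's theorem [17], [18, Theorem 4.A.5] in the following form. If bounded random variables satisfy $\mathbb E\min(Y,t)\le\mathbb E\min(X,t)$ for all $t$, they can be coupled so that $\mathbb E[Y\mid X]\le X$.

For finite supports in $[0,\infty]$, the same hypothesis gives a coupling with $\mathbb E[Y\mid X=x]\le x$ for every finite atom $x$. To see this, truncate both variables at a number $M$ larger than all finite atoms, and apply the theorem. The resulting coupling has $\Pr[Y=\infty\mid X=x]\le x/M$. Any limit point of these couplings as $M\to\infty$ has the required property.

**Lemma 6.** If the follower leads, there are $\delta>0$ and a coupling of $(\tau_A,\tau_B)$ with the following property. Given any finite value $\tau_A=x$, either $\tau_B=x$ surely, or $\mathbb E[\tau_B\mid\tau_A=x]\le x-\delta$.

*Proof.* Assume $\mu_A\neq\mu_B$. Since $\Delta$ is positive just after $t_0$, we have $\mu_B(t_0)>\mu_A(t_0)$. Couple all the mass of $\mu_A$ on $[0,t_0]$ identically.

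Let $X$ and $Y$ have the normalized remaining parts of $\mu_A$ and $\mu_B$. The remaining mass is at most one, so

$$\mathbb E\min(X,t)-\mathbb E\min(Y,t)\ge\Delta(t).$$

If $X=\infty$ surely, we are done. Otherwise let $x_1>t_0$ be its smallest atom.

The function $\Delta$ is continuous, positive on $(t_0,\infty)$, and eventually affine. So we can choose a rational $\delta\in(0,(x_1-t_0)/2]$ such that $\Delta\ge\delta$ on $[(t_0+x_1)/2,\infty)$.

We claim that $\mathbb E\min(Y,t)\le\mathbb E\min(X-\delta,t)$ for all $t$. For $t\le x_1-\delta$, the right side equals $t$. For larger $t$, it is at least $\mathbb E\min(X,t)-\delta$, and $\Delta(t)\ge\delta$. Now apply Strassen's theorem to $X-\delta$ and $Y$. ∎

These requirements on the coupling are linear constraints with rational coefficients. So the coupling can be taken rational, and it is found once by a linear program of constant size.

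**Theorem 4.** Consider $\mathrm{CIM}(\mu_A,\mu_B)$. If the follower leads, there is an $\alpha$-safe coupling with $\alpha>0$ depending only on the two laws. If only $\Delta\ge0$ is assumed, there is one with $\alpha=\Omega(n^{-1/2})$.

*Proof.* On each edge, use one failure coin for both products. Given a finite $a_e$, the increment $\xi=a_e-b_e$ is zero on a plain edge and equals $\tau_A-\tau_B$ on a marked edge. Under the couplings above, the increments have laws from a fixed finite family, each of bounded support.

*Suppose the follower leads.* Use Lemma 6 and discard increments that are identically zero. The others have mean at least $\delta$. So there are constants $c,\kappa>0$ such that each satisfies $\Pr[\xi\ge\delta]\ge c$ and $\mathbb Ee^{-\kappa\xi}\le1$.

Choose $J$ with $e^{-\kappa J\delta}\le\frac12$. With probability at least $c^J$, the first $J$ increments, or all of them if there are fewer, are at least $\delta$. By the maximal inequality, the walk later drops by $J\delta$ with probability at most $\frac12$. Thus $\alpha\ge c^J/2$.

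*Suppose only that $\Delta\ge0$.* Strassen's theorem gives increments with nonnegative means. Subtract the means, which only lowers the walk, and discard zero increments. For constants $K,x_0,c>0$, the others satisfy $|\xi|\le K$ and $\Pr[\xi\ge x_0]\ge c$.

With probability at least $c$, the first step reaches $x_0$. Restart the walk at $x_0$, and put $H=x_0+K\sqrt{2n}$. Stop when the walk leaves $[0,H]$ or the increments end. The stopped value has mean $x_0$ and is at most $H+K$. So it is nonnegative with probability at least $x_0/(H+K)$.

From above $H$, Kolmogorov's inequality bounds the probability of later becoming negative by $nK^2/H^2\le\frac12$. Hence $\alpha\ge cx_0/(2H+2K)$. ∎

**Example.** Let $\tau_A=1$. Let $\tau_B=0$ with probability $p=\frac12+\delta$, and $\tau_B=2$ with probability $q=\frac12-\delta$. Then $\Delta$ is positive on $(0,1]$, affine on $[1,2]$, and equal to $2\delta$ on $[2,\infty)$. The follower leads exactly when $\delta>0$. The increments are $\pm1$, so the gambler's ruin formula gives $\alpha=1-q/p\ge2\delta$.

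## VI. Comparison with the Best Possible Algorithm

We now show that leading is necessary for a constant ratio.

### A. Checkpoints and Wires

We reduce from coverage problems with a universe $U$, a family of sets, and a budget $k$. The network has a single $A$-seed $z$, and one *set node* without incoming edges for each set. An element is *covered* if the node of some set containing it is seeded. All edges have probability one. Fix $\eta>0$, with $\eta=1$ unless stated otherwise.

- A *checkpoint* has an element $u$ and an opening time $T$. It receives a plain edge of length $T$ from each set containing $u$, and a plain edge of length $T+\eta$ from $z$. So it is always captured by time $T+\eta$.
- A *start node* is a checkpoint with $T=1$ that receives edges from all set nodes.
- A *link* joins two nodes by a marked edge of length $2$. It also joins them by a plain two-edge path, with lengths $1$ and $1+t$, through a new node. Product $X\in\{A,B\}$ crosses it in time $Z_X=2+\min(\tau_X,t)$. The parameter $t$ is chosen below.
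- A *wire* is a series of links. Its crossing time for $X$ is a sum of independent copies of $Z_X$.

In our networks, each checkpoint other than a start node is fed by one wire, or one marked edge, from an earlier checkpoint.

**Lemma 7.** If all elements are covered, $B$ captures every node except $z$ and the unseeded set nodes.

*Proof.* Product $B$ captures the start nodes at time $1$. If it owns a checkpoint, it owns the outgoing wires. Then $A$ can reach the next checkpoint only at time $T+\eta$, while $B$ is there by time $T$. ∎

Every node other than a set node has finite $D$ and is captured by some product. So $\beta(S)$ equals $\sigma(S)$ minus the number of seeded set nodes. All the bounds below therefore hold for both objectives.

### B. Failure of Second-Order Dominance

**Theorem 5.** If $\Delta(t)<0$ for some $t$, then for every $\epsilon>0$ it is NP-hard to approximate $\mathrm{CIM}(\mu_A,\mu_B)$ with ratio $n^{-1+\epsilon}$.

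*Proof.* Take $t$ rational. Then $\mathbb EZ_A<\mathbb EZ_B$. Choose positive rationals $\lambda,\gamma$ with

$$\mathbb EZ_A<\lambda-\gamma<\lambda+\gamma<\mathbb EZ_B.$$

Take a Set Cover instance. By duplicating elements, assume that $N=|U|$ is large and at least the number of sets, which is at least $k$. Fix an integer $h$, and put $M=N^{2h+3}$ and $w_j=N^{2j}$.

*Construction.* A *level-$j$ gate* consists of $N$ wires in series, each of $w_j$ links. The $i$-th wire ends in a checkpoint for element $i$, with opening time

$$T_{j,i}=P_{j-1}+i\lambda w_j,\qquad\text{where }P_0=1\text{ and }P_j=T_{j,N}.$$

One start node feeds $M$ gates of level $1$. For $j<h$, the last checkpoint of each level-$j$ gate feeds $M$ gates of level $j+1$. A gate has at most $g=2N^{2h+1}$ nodes, so $n\le M^{h+1}$. Since $P_{j-1}=O(w_j/N)$, we have $P_{j-1}+1<\gamma w_j$.

If a cover of size $k$ exists, Lemma 7 gives value at least $M^h$.

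Suppose no such cover exists, and fix any $k$ seeds. By Hoeffding's inequality, with probability at least $1-1/n$, every wire of $w$ links has $A$-time at most $(\lambda-\gamma)w$ and $B$-time at least $(\lambda+\gamma)w$. Assume this event.

Consider a level-$j$ gate containing no seed. Call its input checkpoint $0$, and put $T_{j,0}=P_{j-1}$. We prove two statements by induction on $i\ge1$.

*(a) If $A$ owns checkpoint $i-1$, it owns checkpoint $i$.* It arrives there by time $T_{j,i-1}+1+(\lambda-\gamma)w_j<T_{j,i}$.

*(b) If $B$ owns checkpoint $i$, it captured it from a set node at time $T_{j,i}$.* By (a), $B$ also owns checkpoint $i-1$. It suffices to show that $B$ crosses the wire after time $T_{j,i}+1$. For $i=1$, it arrives no earlier than $(\lambda+\gamma)w_j>T_{j,1}+1$, however early it captured the input. For $i>1$, it starts at time $T_{j,i-1}$ and arrives no earlier than $T_{j,i}+\gamma w_j>T_{j,i}+1$.

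Some element is uncovered. By (b), $A$ owns its checkpoint, and by (a), $A$ owns the last checkpoint of the gate. Also by (a), a seedless gate whose input belongs to $A$ belongs entirely to $A$.

So $B$ is confined to its seeds, the start node, the level-1 gates, the gates containing a seed, and the children of those gates. Including the exceptional event, the value is at most

$$(M+k+kM)g+k+2\le M^2.$$

The gap is at least $M^{h-2}\ge n^{(h-2)/(h+1)}$. Choose $h$ large. ∎

### C. The Boundary Case

**Theorem 6.** If $\Delta\ge0$ but the follower does not lead, then every constant ratio for $\mathrm{CIM}(\mu_A,\mu_B)$ is NP-hard.

*Proof.* The function $\Delta$ is piecewise linear with rational data, so it has a rational zero $t>t_0$. With this $t$, the variables $Z_A$ and $Z_B$ have a common mean $\lambda$.

Let $s_A,s_B$ be their standard deviations. For any $X\in[0,t]$ we have $\mathbb E(t-X)^2=2\int_0^t\mathbb E(y-X)_+\,dy$. Applying this to both truncated delays gives

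$$s_B^2-s_A^2=2\int_0^t\Delta(y)\,dy>0,$$

since $\Delta$ is nonnegative and is nonzero just after $t_0$.

Fix $\epsilon\in(0,1)$, and let $\mathcal N$ be a standard normal variable. Since $s_B>s_A$, there is a positive integer $K$ such that

$$\Pr[s_A\mathcal N\ge K]<\epsilon\pi,\qquad\text{where }\pi=\tfrac12\Pr[s_B\mathcal N>K].$$

Choose $J$ with $(1-\pi/3)^J\le\epsilon$, and put $T_0=1$. For $j=1,\dots,J$ in turn, choose a large perfect square $w_j$ and put $T_j=\lambda w_j+K\sqrt{w_j}$. By the central limit theorem, we can ensure that the crossing times $W_A,W_B$ of a wire of $w_j$ links satisfy

$$\Pr[W_B>T_j+1]\ge\pi,\qquad\Pr[T_{j-1}+1+W_A\ge T_j]\le\epsilon\pi.\tag{1}$$

All these numbers are constants.

*Construction.* Feige [5] showed that it is NP-hard to distinguish instances in which $k$ sets cover $U$ from those in which any $k$ sets cover at most $\frac23|U|$ elements.

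For a tuple $(u_1,\dots,u_J)\in U^J$, build a *chain*. It has its own start node, followed by $J$ wires. Wire $j$ has $w_j$ links and ends in a checkpoint with element $u_j$ and opening time $T_j$. If these parts have $g$ nodes, attach $Q=\lceil g/\epsilon\rceil$ leaves to the last checkpoint by plain edges.

Use equally many chains for every tuple, with $H\ge k/\epsilon$ chains in total. If a cover exists, Lemma 7 gives value at least $HQ$.

Otherwise, fix $k$ seeds. Consider a chain with a uniformly random tuple and no internal seed. Let $x_j$ be the probability that $B$ owns its checkpoint $j$.

If $B$ owns checkpoint $j-1$, it loses checkpoint $j$ whenever $u_j$ is uncovered and $W_B>T_j+1$. These events are independent of each other and of the earlier part of the chain. They occur together with probability at least $\pi/3$.

If $A$ owns checkpoint $j-1$, then by (1), $B$ wins checkpoint $j$ with probability at most $\epsilon\pi$. Hence

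$$x_j\le(1-\pi/3)\,x_{j-1}+\epsilon\pi,\qquad\text{so}\qquad x_J\le4\epsilon.$$

At most $k$ chains contain a seed. The total value is therefore at most

$$k+k(g+Q)+H(g+x_JQ)\le(x_J+4\epsilon)HQ\le8\epsilon HQ.\tag{2}$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

### D. The Dependence on the Margin

The factor $\alpha$ in Theorem 2 cannot in general be improved by more than a constant.

**Theorem 7.** For the example of Section V-C with rational $0<\delta<1/12$, the ratio $2\delta(1-1/e-\epsilon)$ is achievable, and the ratio $12\delta$ is NP-hard.

*Proof.* The algorithm is that of Theorem 2. For hardness, use the chains of Theorem 6, with each wire replaced by one marked edge of length $1$. Set $\eta=1/(4J)$ and $T_j=1+2j+2j\eta$.

If $A$ owns checkpoint $j-1$, it reaches checkpoint $j$ by time $T_j-\eta$. So $A$ keeps the rest of the chain.

Product $B$ crosses edge $j$ in time $2-\xi_j$, where $\xi_j=1$ with probability $p$ and $\xi_j=-1$ otherwise. Put $y_0=0$ and $y_j=\max\{0,y_{j-1}+\xi_j\}$. By induction, if $B$ captures checkpoint $j$, it does so no earlier than $1+2j-y_j$.

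If $y_{j-1}=0$ and $\xi_j=-1$, then $B$ cannot cross edge $j$ before time $2+2j>T_j+\eta$. It then loses the chain unless $u_j$ is covered.

So, when no cover exists, $x_J$ is at most the probability that the walk $y$ survives $J$ steps, where each downward step at zero is fatal with probability $\frac13$. As $J\to\infty$, this tends to the probability $s$ of surviving forever. From position $1$, the walk returns to zero with probability $q/p$. Hence

$$s=(p-q)+qs+\tfrac23qs,\qquad\text{so}\qquad s=\frac{2\delta}{1-5q/3}<12\delta.$$

The first inequality in (2) completes the proof, for large $J$ and small $\epsilon$. ∎

### E. The classification as a whole

Theorems 2–6 give the main result.

**Theorem 8.** Fix finitely supported rational laws $\mu_A,\mu_B$ on $[0,\infty]$, and let the follower win ties. Exactly one of the following cases applies to $\mathrm{CIM}(\mu_A,\mu_B)$.

| Case | Achievable ratio | NP-hard ratio |
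|---|---|---|
| The follower leads | a constant depending on the laws; $1-1/e-\epsilon$ if $F_B\ge F_A$ | $1-1/e+\epsilon$ |
| $\Delta\ge0$, but the follower does not lead | $\Omega(n^{-1/2})$ | every constant |
| $\Delta(t)<0$ for some $t$ | $1/n$ | $n^{-1+\epsilon}$ |

The algorithms in the first two rows are randomized and take $\tilde O(mn)$ operations for fixed $\epsilon$. Unless NP $\subseteq$ BPP, a constant ratio is achievable in randomized polynomial time if and only if the follower leads. The same equivalence, the algorithmic ratios in the first two rows, and the hardness results in the last two rows hold for containment, with polynomial running time.

The hardness in the first row is that of the single source problem [1], [5], which is the case $S_A=\emptyset$ with plain edges only. The ratio $1/n$ is achieved by any seed set.

As a special case, let $\tau_X=0$ with probability $p_X$ and $\tau_X=\infty$ otherwise. This gives the product-dependent probabilities of [11], with edge lengths. Here $\Delta(t)=(p_B-p_A)t$. So the ratio $1-1/e-\epsilon$ is achievable when $p_B\ge p_A$, and $n^{-1+\epsilon}$ is NP-hard as soon as $p_B<p_A$.

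## VII. Conclusion

When two products travel differently, the nearest-seed rule of the GCIC model no longer describes their competition. Clear paths replace it, and the loss is controlled by the survival probability of a single random walk. For finitely supported rational delay laws, this locates the boundary of constant-factor approximation exactly. First-order dominance decides submodularity, while a strict form of second-order dominance decides approximability.

Several questions remain open. Our algorithm is not nearly linear, because each sample computes all the incumbent's distances. The exact ratio in the boundary case is unknown. We have not treated other tie-breaking rules, classified laws of infinite support, or classified networks in which every edge is marked. We report no experiments.
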